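# Characterization results, including a Hadwiger type theorem, for point processes that interact through overlapping balls

Claude

*Autonomous unpublished manuscript*

Attach a unit ball to each point of a point process in $\mathbb R^d$, $d\ge2$. We determine all models whose conditional intensity at $u$ depends only on the sets in which the existing clusters of balls meet the ball at $u$. Models are taken to be translation invariant and strictly positive, with a log-density that is measurable and locally bounded on configurations in general position. Each such model is the product of an area-interaction density, a continuum random-cluster density and a surface factor from an explicit infinite-dimensional family. Only the area-interaction processes among them have a monotone conditional intensity. We also prove an analogue of Hadwiger's theorem for congruent balls: under isometry invariance and Hausdorff continuity of the interaction potential, only the intrinsic volumes and the numbers of points and clusters remain.

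*Keywords:* area-interaction process; ball-polyhedron; continuum random-cluster model; exact simulation; Hadwiger's theorem; Papangelou conditional intensity; quermass-interaction process; valuation

## 1. Introduction

A spatial point process is often specified by saying how likely a new point is, given the others. Such rules must be consistent with a joint density, and this leaves little freedom. Strauss (1975) and Kelly and Ripley (1976) showed that a conditional intensity depending only on the number of neighbours leads to the Strauss process. Häggström, van Lieshout and Møller (1999) proved two results of this kind for processes of balls. If a positive conditional intensity depends only on the number of clusters met by the new ball, the model is a continuum random-cluster model. If it is a left-continuous function of the area in which the new disc overlaps the old ones, the model is the area-interaction process of Baddeley and van Lieshout (1995).

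Both hypotheses extract a single number from the same object, namely the family of sets in which the clusters meet the new ball. We ask which models arise when the conditional intensity may be an arbitrary function of this family. We call them *overlap models*.

Further examples are known. The quermass-interaction processes of Kendall *et al.* (1999) weight the union of the balls by its intrinsic volumes; see also Møller and Helisová (2008). Hadwiger's (1957) theorem might suggest that there are no other isotropic examples. That theorem, however, concerns additive functionals on all convex bodies, and its recent measurable version (Knoerr 2026a) needs all polytopes. In our problem additivity is not given. Moreover, only congruent balls are available, so sets can be neither dilated nor cut by hyperplanes.

We answer the question in every dimension $d\ge2$, for translation-invariant positive models whose log-density is measurable and locally bounded on configurations in general position. The number of clusters is the only non-local interaction, and the volume is the only bulk interaction. Everything else is carried by the boundary of the union, where each face may receive an arbitrary weight depending on the at most $d$ balls that form it. In the plane, the isotropic models use the numbers of points and clusters, the area, the perimeter, and an arbitrary function of the angle at each corner. Within the whole family, monotonicity of the conditional intensity characterizes the area-interaction process. Isometry invariance together with Hausdorff continuity of the potential characterizes the quermass-interaction processes, up to the cluster factor.

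Lattice relatives of these results are due to Møller and Waagepetersen (1998). For polytopes, sums over faces with general weights occur in McMullen (1983) and Weil (2015). We know of no earlier classification for congruent balls.

Section 2 states the classification, and Sections 3 and 4 prove it. Section 5 treats monotonicity and gives a condition under which the new models can be simulated exactly. Section 6 contains the Hadwiger type theorem.

## 2. Characterization results

Throughout, $d\ge2$. Let $B_a$ be the closed unit ball centred at $a$, and $S_a$ its boundary. For a finite set $\mathbf x\subset\mathbb R^d$ put

$$U_{\mathbf x}=\bigcup_{a\in\mathbf x}B_a,\qquad K_{\mathbf x}=\bigcap_{a\in\mathbf x}B_a,\qquad S_{\mathbf x}=\bigcap_{a\in\mathbf x}S_a,$$

with $S_\emptyset=\mathbb R^d$. The components of $U_{\mathbf x}$ are called *clusters*. We write $c(\mathbf x)$ for their number, $n(\mathbf x)$ for the number of points and $|\cdot|$ for volume. We abbreviate $\mathbf x\cup\{u\}$ to $\mathbf x\cup u$, and set $D_uW(\mathbf x)=W(\mathbf x\cup u)-W(\mathbf x)$.

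A configuration is *generic* if, at every point of space, the normals of those of its spheres that pass through the point are linearly independent. This is an open condition. By Sard's theorem, if $\mathbf x$ and $\mathbf y$ are generic then so is $\mathbf x\cup(\mathbf y+t)$ for almost every $t$. In particular, a Poisson process on a bounded window is almost surely generic. All configurations below are generic, and auxiliary points are tacitly perturbed to keep them so.

A *model* is a translation-invariant Borel function $f>0$ on generic configurations such that $f(\emptyset)=1$ and $\log f$ is locally bounded. On any window where it is integrable, $f$ is an unnormalized density with respect to the unit-rate Poisson process. Its conditional intensity $\lambda^*(\mathbf x,u)=f(\mathbf x\cup u)/f(\mathbf x)$ satisfies

$$\frac{\lambda^*(\mathbf x\cup w,u)}{\lambda^*(\mathbf x,u)}=\frac{\lambda^*(\mathbf x\cup u,w)}{\lambda^*(\mathbf x,w)}.\tag{2.1}$$

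We call $f$ an *overlap model* if $\lambda^*(\mathbf x,u)$ depends only on $u$ and the family

$$\mathcal O(\mathbf x,u)=\{B_u\cap C:\ C\text{ a cluster of }\mathbf x,\ B_u\cap C\ne\emptyset\}.$$

The union $B_u\cap U_{\mathbf x}$ of this family is the *overlap* at $u$.

A finite set $\tau$ is *small* if it is affinely independent and lies on a sphere of radius less than 1. Small sets are generic, and their subsets are small. For generic $\tau\neq\emptyset$, the set $S_\tau$ is non-empty exactly when $\tau$ is small and $n(\tau)\le d$. It is then a sphere of dimension $d-n(\tau)$, and consists of two points when $n(\tau)=d$.

A *face* is a pair $(\tau,S)$, where $\tau\ne\emptyset$ is small and $S$ is a connected component of $S_\tau$. Let $\pi_S$ be the uniform distribution on $S$. A *weight* is a translation-invariant, Borel, locally bounded function $h$ on faces. It defines the surface functional

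$$E_h(\mathbf x)=\sum_{(\tau,S):\ \tau\subseteq\mathbf x}h(\tau,S)\,\pi_S(\partial U_{\mathbf x}).\tag{2.2}$$

**Theorem 1.** *A model $f$ is an overlap model if and only if*

$$f(\mathbf x)=\beta^{n(\mathbf x)}\,\gamma^{-|U_{\mathbf x}|}\,q^{c(\mathbf x)}\exp\{-E_h(\mathbf x)\}\tag{2.3}$$

*for some $\beta,\gamma,q>0$ and some weight $h$. The numbers $\beta,\gamma,q$ are unique, and $\lambda^*(\mathbf x,u)$ depends only on $u$ and the overlap if and only if $q=1$. If $f$ is invariant under all isometries, then $h(\tau,S)$ can be chosen to depend only on the congruence class of $\tau$, and it is then unique.*

Note that the theorem concerns one specification used on all windows, whereas Häggström *et al.* (1999) work in a fixed window. The proof also shows that the case $q=1$ consists exactly of the models which are Markov at range 2, in the sense of Ripley and Kelly (1977), and whose conditional intensity is constant on balls that are already covered.

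In the plane, the isometry-invariant overlap models are therefore

$$f(\mathbf x)=\beta^{n(\mathbf x)}\gamma^{-|U_{\mathbf x}|}\,\delta^{-\operatorname{per}(U_{\mathbf x})}\,q^{c(\mathbf x)}\prod_{p}e^{-h(r_p)}.\tag{2.4}$$

Here $\delta>0$, the product is over the corners $p$ of $U_{\mathbf x}$, and $r_p\in(0,2)$ is the distance between the two centres forming $p$. Such pairs are edges of the planar Delaunay graph, so there are at most $6n(\mathbf x)$ corners. Hence (2.4) is integrable on bounded windows whenever $h$ is bounded. For example, take $\gamma=\delta=q=1$ and let $h$ be a negative constant. The result is a well-defined process whose density agrees with the non-integrable attractive Strauss density as long as no intersection point of two circles is covered by a third disc.

*Proof that (2.3) is an overlap model.* Only $E_h$ needs attention. Let $\Delta=B_u\setminus\bigcup_{a\in\mathbf x}\operatorname{int}B_a$. Then

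$$D_uE_h(\mathbf x)=\sum_{(\tau,S):\ \tau\subseteq\mathbf x\cup u}\pm\,h(\tau,S)\,\pi_S(\Delta),\tag{2.5}$$

with the plus sign exactly when $u\in\tau$. By genericity, $\Delta$ is the closure of $B_u\setminus U_{\mathbf x}$, and every sphere of the configuration that meets $\Delta$ contains a piece of $\partial\Delta$ of positive surface area. So the overlap determines both $\Delta$ and the centres occurring in the non-zero terms of (2.5). □

## 3. Reduction to an additive functional

We first remove the dependence on connectivity.

**Lemma 1.** *For every overlap model there are $\beta,q>0$ such that*

$$W(\mathbf x)=n(\mathbf x)\log\beta+c(\mathbf x)\log q-\log f(\mathbf x)\tag{3.1}$$

*has increments $D_uW(\mathbf x)$ which depend only on $u$ and the overlap, and which vanish when $B_u\subseteq U_{\mathbf x}$.*

*Proof.* We use two elementary facts. By strict convexity,

$$B_{sa}\cap B_0\subset\operatorname{int}B_a\qquad(a\neq0,\ s>1).\tag{3.2}$$

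Next, suppose that $\|a\|,\|b\|\le2<\|a-b\|$. Then $\mu=2a\cdot b$ is less than both $\|a\|^2$ and $\|b\|^2$, so the angle between $a$ and $b$ exceeds $\pi/3$. Moreover,

$$\|sa-tb\|\ge\|a-b\|>2\qquad(s,t\ge1).\tag{3.3}$$

This is clear if $\mu\le0$. Otherwise write $\|sa-tb\|^2=s^2(\|a\|^2-\mu)+t^2(\|b\|^2-\mu)+\mu(s^2+t^2-st)$.

*Step 1.* Call $(\mathbf x,w)$ a *simple contact* if $B_w$ meets exactly two clusters, and meets only one ball $B_b$ of the second. We show that joining the two clusters elsewhere multiplies $\lambda^*(\mathbf x,w)$ by a universal constant.

Take $w=0$, and let $\mathbf y$ consist of the centres other than $b$ whose balls meet $B_0$. Put $b'=10b/\|b\|$, and choose $e=\pm e_1$ with $e\cdot b\ge0$, where $e_1$ is the first coordinate vector. Let $\Gamma_2$ be the segment $[b,b']$. Let $\Gamma_1$ consist of the sphere of radius 20 about $0$, the radial segments from the points of $\mathbf y$ to this sphere, and the segment running from $b'+3e$ to this sphere in direction $e$. By (3.3), $\Gamma_1$ and $\Gamma_2$ are more than distance 2 apart.

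Add points along $\Gamma_1$ and $\Gamma_2$ to $\mathbf y\cup b$, obtaining a configuration $\mathbf x^*$ with two clusters. We can do this so that the only centres within distance 2 of $z=b'+\frac32e$ are $z\pm\frac32e_1$. When perturbing, we move these three points by a common translation. By (3.2), $\mathcal O(\mathbf x^*,0)=\mathcal O(\mathbf x,0)$. Each of the disjoint balls $B_0$ and $B_z$ joins the two clusters, and (2.1) gives

$$\frac{\lambda^*(\mathbf x^*\cup z,0)}{\lambda^*(\mathbf x,0)}=\frac{\lambda^*(\mathbf x^*\cup0,z)}{\lambda^*(\mathbf x^*,z)}=:q.$$

The overlap at $z$ is a translate of a fixed pair of lenses, so $q$ does not depend on the simple contact.

*Step 2.* Suppose that $\mathcal O(\mathbf x,u)$ has $j\ge2$ members. We construct $\mathbf x'$ with the same overlap at $u$, with $j-1$ members, and with

$$\lambda^*(\mathbf x',u)=q\,\lambda^*(\mathbf x,u).\tag{3.4}$$

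Delete the clusters that miss $B_u$, and choose $a,a'$ in different clusters, both within distance 2 of $u$. Consider the open set $G=\{w:B_w\cap B_u\subset\operatorname{int}U_{\mathbf x}\}$. It contains all $w$ with $\|w-u\|>2$. By (3.2), it also contains the parts beyond $a$ and $a'$ of the rays from $u$ through these points. As $d\geq2$, there is thus a path in $G$ from near $a$ to near $a'$.

Follow the path until it first comes within distance 2 of a centre outside the cluster of $a$. After perturbing the path, we may assume that there is just one such centre $b$, and that the sphere of radius 2 about $b$ is crossed transversally. Let $w$ lie just beyond the crossing. Extend the cluster of $a$ by balls along the earlier part of the path until it meets $B_w$, and call the result $\mathbf x''$.

Then $\mathcal O(\mathbf x'',u)=\mathcal O(\mathbf x,u)$, and $(\mathbf x'',w)$ is a simple contact. Adding $u$ joins its two clusters without changing the overlap at $w$. By Step 1 and (2.1), $\mathbf x'=\mathbf x''\cup w$ satisfies (3.4).

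Iterating, we find that $\lambda^*(\mathbf x,u)q^{j-1}$ depends only on $u$ and the overlap. Since $D_uc(\mathbf x)=1-j$, it remains to let $\beta$ be the value of $\lambda^*$ when $\mathcal O(\mathbf x,u)=\{B_u\}$. □

Let $v_{\mathbf x}=1-\mathbf 1_{U_{\mathbf x}}$. For a configuration $\mathbf y$, let $\mathcal A(\mathbf y)$ be the linear span of the $v_{\mathbf x}$, $\mathbf x\subseteq\mathbf y$, modulo null functions. We call $W$ *additive* if $W(\emptyset)=0$ and each $\mathcal A(\mathbf y)$ carries a linear functional $m$ with $m(v_{\mathbf x})=-W(\mathbf x)$. These functionals are consistent as $\mathbf y$ grows. We write $m(A)$ for $m(\mathbf 1_A)$, so that

$$m(U_{\mathbf x})=W(\mathbf x),\qquad m(B_u\setminus U_{\mathbf x})=D_uW(\mathbf x).$$

The next proof extends the covering argument in Theorem 2 of Häggström *et al.* (1999).

**Lemma 2.** *Suppose that $W(\emptyset)=0$, that $D_uD_wW=0$ whenever $B_u\cap B_w=\emptyset$, and that $D_uW(\mathbf x)=0$ whenever $B_u\subseteq U_{\mathbf x}$. Then $W$ is additive. In particular, (3.1) is additive.*

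*Proof.* Fix $\mathbf y$. For $T\subseteq\mathbf y$ put $D_T=\prod_{a\in T}D_a$ and

$$A_T=K_T\setminus\bigcup_{a\in\mathbf y\setminus T}\operatorname{int}B_a,\qquad\mu(T)=(-1)^{n(T)}D_TW(\mathbf y\setminus T).$$

Möbius inversion gives $W(\mathbf x)=\sum_{T\subseteq\mathbf y\setminus\mathbf x}\mu(T)$, while $v_{\mathbf x}=\sum_{T\subseteq\mathbf y\setminus\mathbf x}\mathbf 1_{A_T}$ almost everywhere. It therefore suffices to show that $\mu(T)=0$ when $A_T$ is null.

By genericity such an $A_T$ is empty, so $T$ contains a point $u$. Each point of the compact set $B_u\setminus\bigcup_{a\in\mathbf y\setminus T}\operatorname{int}B_a$ lies outside $B_a$ for some $a\in T$. It thus lies in the interior of a unit ball disjoint from that $B_a$. Finitely many such balls cover the set. Adding their centres to $\mathbf y\setminus T$ one at a time does not change $D_TW$. Once they have all been added, $B_u$ is covered and $D_TW$ vanishes. □

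## 4. Relationship to a simplicial cocycle

The volume of a union of balls can be computed from its small Delaunay simplices (Naiman and Wynn 1992). It equals their total volume plus boundary terms (Edelsbrunner 1995). We show that every additive functional of the kind arising in (3.1) has a similar structure. Chains below are finite, real and oriented, and the empty simplex is included in degree $-1$.

We use iterated jumps, as Varchenko and Gel'fand (1987) did for hyperplanes. Let $F\in\mathcal A(\mathbf y)$ and $\tau\subseteq\mathbf y$, and let $p\in S_\tau$ lie on no other sphere of $\mathbf y$. Near $p$, the function $F$ takes a value $F_\rho$ on the region covered by exactly those balls of $\tau$ that belong to $\rho\subseteq\tau$. Put

$$J_\tau F(p)=\sum_{\rho\subseteq\tau}(-1)^{n(\rho)}F_\rho .$$

Then $J_\tau v_{\mathbf x}=v_{\mathbf x\setminus\tau}$ if $\tau\subseteq\mathbf x$, and $J_\tau v_{\mathbf x}=0$ otherwise. Consequently

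$$E_h(\mathbf x)=\sum_{(\tau,S):\ \tau\subseteq\mathbf y}h(\tau,S)\int J_\tau v_{\mathbf x}\,d\pi_S\qquad(\mathbf x\subseteq\mathbf y),\tag{4.1}$$

so $E_h$ is additive. So is $|U_{\mathbf x}|$.

For a small ordered $d$-tuple $\tau$, write $S_\tau=\{p_+,p_-\}$, where the simplex $(p_-,\tau)$ is positively oriented. Define the $(d-1)$-chain

$$\mathcal C(F)=\sum_\tau\{J_\tau F(p_+)-J_\tau F(p_-)\}\,[\tau].$$

The sum is over the small $d$-subsets of $\mathbf y$, and each term is independent of the ordering chosen.

**Lemma 3.** *Let $W$ be additive and vanish on small sets of at most $d$ points. For a small oriented $d$-simplex $\sigma$ put $\Phi(\sigma)=\pm W(\sigma)$, with the sign of the orientation. Then $\Phi$ vanishes on every $d$-cycle of small simplices whose vertex set is generic. If $\Phi=0$, then $W=0$.*

*Proof.* We first show that

$$\mathcal C(F)=0\quad\Longrightarrow\quad m(F)=0.\tag{4.2}$$

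Suppose that $J_\tau F=0$ for $n(\tau)>k$, and that $J_\tau F$ is a constant $t_\tau$ on each non-empty $S_\tau$ with $n(\tau)=k$. If $\mathcal C(F)=0$, this holds for $k=d$. Subtracting $\sum t_\tau v_\tau$ does not change $m(F)$, and it removes all jumps of order $k$.

Now let $n(\tau)=k-1$. Crossing one further sphere $S_a$ changes $J_\tau F$ by $\pm J_{\tau\cup a}F=0$. The manifold $S_\tau$ is connected, and its points on two further spheres have codimension at least 2. Hence $J_\tau F$ is constant on $S_\tau$. Descending to $k=0$ reduces $F$ to zero, which proves (4.2).

Next let $\sigma=\tau\cup a$ be generic, with $\tau$ a small $d$-set, and take $a'\in\tau$. The function $p\mapsto\|p-a\|^2-\|p-a'\|^2$ is affine on $[p_-,p_+]$. It is non-zero at the end-points, and positive there exactly when $v_{\{a\}}=1$. It changes sign if and only if $\sigma$ is small, and then it is positive at the end-point on the side of $\tau$ opposite to $a$. Thus $\mathcal C(v_\sigma)=\partial[\sigma]$ if $\sigma$ is small and positively oriented, while $\mathcal C(v_\sigma)=0$ if $\sigma$ is not small. With (4.2), this gives the first assertion.

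Also $\mathcal C(v_{\mathbf x})=0$ when $n(\mathbf x)\le d$. So if $\Phi=0$, then $W$ vanishes on all configurations of at most $d+1$ points. Suppose that $n(\mathbf x)\ge d+2$. The functions $\ell_a(p)=\|p-a\|^2-1$ and the constants lie in a space of dimension $d+2$. There is therefore a non-trivial relation $\sum_{a\in\mathbf x}t_a\ell_a=t_0\ge0$, and some sign pattern of the $\ell_a$ never occurs. Expanding the indicator of that pattern expresses $v_{\mathbf x}$ through the $v_{\mathbf x'}$ with $\mathbf x'\subsetneq\mathbf x$. Hence $W=0$ by induction. □

Nearly flat simplices need not be small, however short their edges are. Cycles of small simplices therefore cannot simply be filled by coning, and the next lemma provides a substitute.

Vertices now carry labels, with infinitely many labels available at each position. A simplex is small if its positions are distinct and form a small set. For a small simplex $\rho$, let $L_\rho$ be the complex of simplices $\tau$ disjoint from $\rho$ for which $\rho\cup\tau$ is small. We write $a*\zeta$ for the cone over a chain $\zeta$.

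**Lemma 4.** *If $k\ge-1$ and $n(\rho)+k+1\le d$, then every $k$-cycle $\zeta$ of $L_\rho$ is a boundary in $L_\rho$.*

*Proof.* We use induction on $k$, for all $\rho$ at once.

First, sufficiently small displacements of the vertices do not change the homology class of $\zeta$. For $k=-1$ there is nothing to prove. Otherwise take a vertex $a$ and write $\zeta=a*\zeta_0+\zeta_1$, where $\zeta_0$ and $\zeta_1$ do not involve $a$. Then $\zeta_0$ is a $(k-1)$-cycle of $L_{\rho\cup a}$, so $\zeta_0=\partial\theta$ in that complex. Give fresh labels to the vertices of $\theta$ that are not in $\zeta_0$. The cycle $\zeta+\partial(a*\theta)=\zeta_1+\theta$ avoids $a$.

Repeating this gives $\zeta=\zeta'+\partial\Theta$, where $\zeta'$ contains no vertex of $\zeta$. Smallness is an open condition, so this identity persists, with the same $\zeta'$, when the vertices of $\zeta$ are moved slightly.

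We now move each vertex $e$ along a path $e_t$, $0<t\le1$. If $\rho=\emptyset$, take $e_t=te$. Otherwise put the origin at the circumcentre of $\rho$, let $r$ be its circumradius, and let $e^\perp$ be the component of $e$ orthogonal to $\rho$. Spheres through $\rho$ have centres $w$ orthogonal to $\rho$, and squared radii $r^2+\|w\|^2$. So $\tau\in L_\rho$ if and only if the $e^\perp$, $e\in\tau$, are linearly independent and the system

$$2e^\perp\cdot w=\|e\|^2-r^2\qquad(e\in\tau)\tag{4.3}$$

has such a solution with $\|w\|^2<1-r^2$. Put $e_t=se$, where $s$ is the unique positive root of

$$s^2\|e\|^2-r^2=st(\|e\|^2-r^2).$$

This is continuous in $t$, equals $e$ at $t=1$, and multiplies the solutions of (4.3) by $t$. The moved cycles $\zeta_t$ thus stay in $L_\rho$, and by the first part they are all homologous.

Choose a further vertex $e$ such that $\rho\cup\tau\cup e$ is affinely independent for every simplex $\tau$ of $\zeta$. This is possible because $n(\rho\cup\tau)\le d$. For $t$ near 0, the chain $e_t*\zeta_t$ lies in $L_\rho$ and has boundary $\zeta_t$. □

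Let $\Lambda=3\mathbb Z^d$. Fix a countable dense $\Lambda$-periodic set $\mathcal D$ whose finite subsets are generic. It can be built one orbit at a time, since spheres centred in the same orbit are disjoint. Perturbing a fine periodic triangulation of $\mathbb R^d$, we obtain a $\Lambda$-periodic triangulation $\mathcal T$ into small simplices of diameter less than 1, with vertices in $\mathcal D$.

The following lemma is in the spirit of van Est's (1953) description of continuous group cohomology by invariant forms. We write $\operatorname{vol}$ for signed volume.

**Lemma 5.** *Let $\Phi$ be an alternating, translation-invariant, Borel, locally bounded function on small $d$-simplices which vanishes on $d$-cycles with generic vertex set. Then*

$$\Phi(\sigma)=\kappa\operatorname{vol}(\sigma)+\psi(\partial\sigma)$$

*for a constant $\kappa$ and an alternating, translation-invariant, Borel, locally bounded function $\psi$ on small $(d-1)$-simplices.*

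*Proof.* Choose $\kappa$ so that $\Psi=\Phi-\kappa\operatorname{vol}$ sums to zero over the positively oriented $d$-simplices of the torus $\mathcal T/\Lambda$. The top cohomology of the torus is one-dimensional, so $\Psi=\psi_0\circ\partial$ on $\mathcal T$ for a periodic cochain $\psi_0$.

Let $M_j$ be the open set of small tuples $\tau=(a_0,\dots,a_j)$. Consider chains whose vertices are the $a_i$ or points of $\mathcal D$, the two kinds having different labels. Call a chain-valued function on $M_j$ *tame* if, near each point, it is a combination with continuous coefficients of a fixed finite list of such simplices, all of which are small there.

We construct tame $\Lambda$-equivariant functions $P$ and $Q$ such that

$$\partial P\tau=P\partial\tau\quad(0\le j\le d),\qquad\partial Q\tau=\tau-P\tau-Q\partial\tau\quad(0\le j\le d-1),\tag{4.4}$$

and $P\tau$ is a $j$-chain of $\mathcal T$. Start with $P[\emptyset]=[\emptyset]$ and $Q[\emptyset]=0$.

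By induction, each right-hand side in (4.4) is a tame cycle. Near a given $\tau_0$ it lies in the finite-dimensional space of cycles supported on a fixed list. Fill a basis of this space at $\tau=\tau_0$. For $P$, use the acyclicity of $\mathcal T$. For $Q$, use Lemma 4 with $\rho=\emptyset$, and move the new vertices slightly into $\mathcal D$. The fillings remain small near $\tau_0$, so they give a tame local solution. A locally finite partition of unity on $M_j/\Lambda$ combines the local solutions.

For $\sigma\in M_d$, the chain $\sigma-P\sigma-Q\partial\sigma$ is a $d$-cycle. Signed volume vanishes on it, and so does $\Phi$ if its vertex set is generic. In that case

$$\Psi(\sigma)=\psi_1(\partial\sigma),\qquad\text{where }\psi_1=\psi_0\circ P+\Psi\circ Q.$$

The function $\psi_1$ is Borel, locally bounded and periodic. For any fixed $\sigma$, the identity applies to $\sigma+t$ for almost every $t$. Average over $t\in\mathbb R^d/\Lambda$, and then antisymmetrize. □

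*Proof of Theorem 1.* Let $W$ be any additive, translation-invariant, Borel, locally bounded functional. Since $S_\tau\subseteq\partial U_\tau$, we can choose a weight $h$, recursively in $n(\tau)$, so that $W-E_h$ vanishes on small sets of at most $d$ points. Apply Lemmas 3 and 5 to $W-E_h$.

The functional $\psi(\mathcal C(v_{\mathbf x}))$ has the form (2.2), with weights $\pm\psi(\tau)$ at $p_\pm$, and it vanishes when $n(\mathbf x)\le d$. Absorb it into $E_h$. Then $W-E_h$ vanishes on small sets of at most $d$ points, and equals $\kappa|\operatorname{conv}\sigma|$ on small sets $\sigma$ of $d+1$ points.

Apply this also to the functional $|U_{\mathbf x}|$, obtaining $h_0$ and $\kappa_0$. Let $\mathbf x_N$ be the set of vertices of $\mathcal T$ in $[-N,N]^d$. Only faces near the boundary of the cube contribute to (2.2), and there are finitely many faces modulo $\Lambda$. Hence, for every weight $h$,

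$$E_h(\mathbf x_N)=O(N^{d-1}),\qquad\text{whereas}\quad|U_{\mathbf x_N}|\sim(2N)^d.\tag{4.5}$$

So $|U_{\mathbf x}|-E_{h_0}(\mathbf x)$ is not identically zero, and $\kappa_0\ne0$ by Lemma 3. The same lemma now gives

$$W(\mathbf x)-E_h(\mathbf x)=(\kappa/\kappa_0)\{|U_{\mathbf x}|-E_{h_0}(\mathbf x)\}.$$

By Lemmas 1 and 2 this applies to (3.1), and (2.3) follows.

In any representation (2.3), $\beta$ is the conditional intensity of a covered ball and $q$ is the ratio in (3.4). Then $\gamma$ is determined by (4.5). The assertion about $q=1$ follows from (2.5) and (3.4).

If $f$ is isometry invariant, average $h$ over the orthogonal group. When $S_\tau$ has two points, a reflection fixing $\tau$ exchanges them, so the averaged weight depends only on the congruence class of $\tau$. It is determined by the values $f(\tau)$, recursively in $n(\tau)$. □

## 5. Monotonicity and exact simulation

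The exact algorithms of Häggström *et al.* (1999) and Kendall (1998) rest on monotonicity properties of the area-interaction process. Call $\lambda^*$ *monotone* if $\lambda^*(\mathbf x,u)$ is always non-decreasing in $\mathbf x$, or always non-increasing. No other overlap model has this property.

**Theorem 2.** *For an overlap model $f$, with $\beta$ as in (2.3), the following are equivalent:*

(i) *$f(\mathbf x)=\beta^{n(\mathbf x)}\gamma^{-|U_{\mathbf x}|}$ for some $\gamma>0$;*

(ii) *$\lambda^*$ is monotone;*

(iii) *there is a constant $C$ such that $|\log\{\lambda^*(\mathbf x,u)/\beta\}|\le C\,|B_u\setminus U_{\mathbf x}|$ for all $\mathbf x$ and $u$.*

Note that (ii) makes no reference to volume, continuity or rotations.

*Proof.* Clearly (i) implies (ii) and (iii). Under either of these we construct a functional $W$ satisfying, for some constant $C'$,

$$D_uW\ge0,\qquad D_uW(\mathbf x)\le C'\|u-a\|\quad\text{if }a\in\mathbf x,\ \|u-a\|\le1.\tag{5.1}$$

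Under (iii), take $W(\mathbf x)=n(\mathbf x)\log\beta-\log f(\mathbf x)+C|U_{\mathbf x}|$.

Under (ii), take $W=\pm(n\log\beta-\log f)$, with the sign that makes $D_uW(\mathbf x)$ non-increasing in $\mathbf x$. Any configuration can be enlarged to cover $B_u$, so $D_uW\ge0$. Put $t=u-a$, $N=\lfloor1/\|t\|\rfloor$ and $\mathbf z=\{0,t,\dots,Nt\}$. By (3.2), $W(\mathbf z)=W(\{0\})+ND_uW(\{a\})$. Let $\mathbf y$ be a slight translate of a fixed configuration covering the ball of radius 3 about $0$. Then $W(\mathbf z)\le W(\mathbf z\cup\mathbf y)=W(\mathbf y)$. So $ND_uW(\{a\})$ is bounded, and (5.1) follows by monotonicity.

Now let $\|a-b\|=2+\varepsilon$, and let $u\in[a,b]$ be at distance $2\varepsilon$ from $a$. Applied to $\mathbf x=\{a,b\}$, Step 2 of Lemma 1 gives $\mathbf x'\supset\mathbf x$ satisfying (3.4). By (5.1), $|\log q|\le2C'\varepsilon$. Hence $q=1$ and $W$ is additive. Let $m$ be its functional.

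We claim that $m(K_T\setminus U_{\mathbf x})\ge0$ whenever $T\neq\emptyset$. For $n(T)=1$ this is (5.1). Otherwise write $T=T'\cup w$ and use induction. Choose $2d$ points $z_j$ close to the points $w\pm\varepsilon e_i$, where the $e_i$ are the coordinate vectors. For small $\varepsilon$, the interiors of their balls cover $B_w$. Cover the compact set $K_{T'}\setminus\bigcup_j\operatorname{int}B_{z_j}$ by balls disjoint from $B_w$, with centres $\mathbf y$.

The set $A=K_{T'}\setminus U_{\mathbf x\cup\mathbf y}$ has $m(A)\ge0$ by induction, and $A\cap B_w=K_T\setminus U_{\mathbf x}$. Partition $A\setminus B_w$ according to the first $B_{z_j}$ containing a point. Expanding $\mathbf 1_{K_{T'}}$ writes each part as a signed sum of $2^{n(T')}$ sets $B_{z_j}\setminus U_{\mathbf x''}$ with $w\in\mathbf x''$. By (5.1), $m(A\setminus B_w)=O(\varepsilon)$, and the claim follows.

Finally, take an $\varepsilon$-dense union of finitely many $\Lambda$-orbits in $\mathcal D$. Partition space into cells according to which of its balls contain a point. The cells have diameter $O(\varepsilon)$ and non-negative mass under $m$. Let $\kappa_\varepsilon$ be their mass per unit volume.

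For almost every translate of the partition, $W(\mathbf x)$ lies between the mass of the cells contained in $U_{\mathbf x}$ and the mass of the cells meeting it. Averaging over translates gives $W(\mathbf x)=\kappa_\varepsilon\{|U_{\mathbf x}|+o(1)\}$ for each $\mathbf x\ne\emptyset$. Thus $W(\mathbf x)/|U_{\mathbf x}|$ is constant, which is (i). □

Many of the other models can nevertheless be simulated exactly. The dominated coupling from the past of Kendall and Møller (2000) applies on a bounded window whenever $\lambda^*$ is bounded above. For $A\subseteq S$, let $[\tau,A]$ be the union of all segments from $\operatorname{conv}\tau$ to $A$. Such sets make up the outer part of Edelsbrunner's (1995) decomposition of $U_{\mathbf x}$.

**Proposition 1.** *If $|h(\tau,S)|\le C\,|[\tau,S]|$ for all faces, then the model (2.3) has $\log\lambda^*$ bounded. In particular, it is integrable on every bounded window.*

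For (2.4) the condition is that $h(r)/\{r\sqrt{4-r^2}\}$ be bounded.

*Proof.* Let $p\in\partial U_{\mathbf x}$ lie on exactly the spheres of $\tau$, and let $p'\ne p$ be another point of $\partial U_{\mathbf x}$. The affine function $z\mapsto\|z-p'\|^2-\|z-p\|^2$ is non-negative on $\tau$ and positive at $p$. So for $y\in\operatorname{conv}\tau$, every point of $[p,y)$ has $p$ as its unique nearest point in $\partial U_{\mathbf x}$. It follows that the sets $[\tau,S\cap\partial U_{\mathbf x}]$ are disjoint up to null sets.

Polar coordinates about the affine hull of $\tau$ give $|[\tau,S\cap\Delta]|=\pi_S(\Delta)\,|[\tau,S]|$. Apply the disjointness to $\mathbf x\cup u$ for the terms of (2.5) with $u\in\tau$, and to $\mathbf x$ for the others. All the sets involved lie within distance 2 of $u$, so $|D_uE_h|\le2^{d+1}C|B_0|$.

The increments of the volume are bounded. So are those of $c$, since neighbours of $u$ in different clusters subtend an angle greater than $\pi/3$ at $u$. □

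## 6. A Hadwiger type theorem

Let $f$ be an isometry-invariant overlap model, let $W$ be given by (3.1), and put $\varphi(K_{\mathbf x})=m(K_{\mathbf x})$ for $\mathbf x\neq\emptyset$. Then

$$W(\mathbf x)=\sum_{\emptyset\ne\tau\subseteq\mathbf x}(-1)^{n(\tau)-1}\varphi(K_\tau),$$

so that $\varphi$ is, up to sign, the interaction potential of $W$. For $\tau\subseteq\mathbf x$, the jump $J_\tau\mathbf 1_{K_{\mathbf x}}$ equals $(-1)^{n(\tau)}$ on $K_{\mathbf x}$ and zero elsewhere. Theorem 1 and (4.1) therefore give

$$\varphi(K_{\mathbf x})=\sum_{\tau\subseteq\mathbf x:\ S_\tau\ne\emptyset}\eta(\tau)\,\mathcal H^{d-n(\tau)}(S_\tau\cap K_{\mathbf x}),\tag{6.1}$$

where $\mathcal H^j$ is Hausdorff measure, $\eta(\emptyset)=\log\gamma$, and otherwise $\eta(\tau)=(-1)^{n(\tau)-1}h(\tau,S)/\mathcal H^{d-n(\tau)}(S)$. As with (2.5), the right-hand side depends only on the set $K_{\mathbf x}$.

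Let $V_0,\dots,V_d$ be the intrinsic volumes, extended additively to finite unions of convex bodies.

**Theorem 3.** *An isometry-invariant overlap model has the form*

$$f(\mathbf x)=\beta^{n(\mathbf x)}q^{c(\mathbf x)}\exp\Big\{-\sum_{j=0}^d\theta_jV_j(U_{\mathbf x})\Big\}$$

*if and only if $\varphi$ is continuous in the Hausdorff metric on the family of non-empty sets $K_{\mathbf x}$.*

Equivalently, an isometry-invariant additive functional of generic configurations of unit balls, continuous on their non-empty intersections, is a linear combination of intrinsic volumes. Note that the number of balls may grow along a convergent sequence. Continuity in the centres of a fixed number of balls would allow any continuous $h$.

We need two lemmas. For linearly independent unit vectors $\xi_1,\dots,\xi_k$ in $\mathbb R^k\subseteq\mathbb R^d$, write $\eta(\xi_1,\dots,\xi_k)$ for $\eta(\{-\xi_1,\dots,-\xi_k\})$. Every small set of $k\le d$ points is congruent to one of these sets. Vectors in $\mathbb R^k$ are in *general position* if any $k$ of them are independent.

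**Lemma 6.** *Let $\varphi$ be continuous, let $2\le k\le d$, and suppose that $\eta(\tau)=0$ for $n(\tau)>k$. Then $\eta$ is continuous. If unit vectors $\xi_0,\dots,\xi_k\in\mathbb R^k$ are in general position and lie in an open hemisphere, and $\sum\alpha_i\xi_i=0$ is their linear relation, then*

$$\sum_{i=0}^k\operatorname{sgn}(\alpha_i)\,\eta(\xi_0,\dots,\widehat{\xi_i},\dots,\xi_k)=0.\tag{6.2}$$

*Proof.* Continuity of $\eta$ follows from (6.1) with $\mathbf x=\tau$, by induction on $n(\tau)$. To prove (6.2), we cut many shallow chips from an intersection of $k$ balls.

Choose independent unit vectors $\nu_1,\dots,\nu_k\in\mathbb R^k$ whose positive cone contains all the $\xi_i$ in its interior, with all $2k+1$ vectors in general position. There are a unit vector $e$ and a number $r>0$ with $\nu_j\cdot e=r$ for every $j$. Writing $\xi_i=\sum_j\mu_{ij}\nu_j$, we have $\mu_{ij}>0$ and $\xi_i\cdot e/r=\sum_j\mu_{ij}>1$. Put $s_i=(\xi_i\cdot e/r-1)/2>0$ and $s=(s_0,\dots,s_k)$.

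For $t\in\mathbb R^{k+1}$ consider the polyhedron

$$\Pi(t)=\{Z\in\mathbb R^k:\ \nu_j\cdot Z\le0\ \ (1\le j\le k),\quad\xi_i\cdot Z\le t_i\ \ (0\le i\le k)\}.$$

Call $t$ *regular* if no $k+1$ of the bounding hyperplanes have a common point. This excludes finitely many hyperplanes of $\mathbb R^{k+1}$. For regular $t$, let $F(t)$ be the sum, over the vertices of $\Pi(t)$, of $\eta$ evaluated at the $k$ normals there, minus $\eta(\nu_1,\dots,\nu_k)$. If all $t_i>0$, then $F(t)=0$.

*One chip.* Write points of $\mathbb R^d=\mathbb R^{d-k}\times\mathbb R^k$ as $p=(y,z)$, and fix a regular $t$. Let $\tau$ consist of the points $(0,-\nu_j)$. Let $K'$ be the intersection of $K_\tau$ with the balls centred at $(0,(\varepsilon^2t_i-1)\xi_i)$. These new centres may be perturbed by $O(\varepsilon^3)$ to make the configuration generic; the estimates below are uniform in such perturbations.

A point of $K_\tau$ satisfies $\nu_j\cdot z+\|p\|^2/2\le0$ for every $j$. If it is not interior to the $i$th new ball, then also

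$$\sum_j\mu_{ij}\big(\nu_j\cdot z+\|p\|^2/2\big)\ge s_i\|p\|^2-O(\varepsilon^2).$$

Hence all such points have $y=O(\varepsilon)$ and $z=O(\varepsilon^2)$. Only this region contributes to $\varphi(K')-\varphi(K_\tau)$ in (6.1). Intersections of fewer than $k$ spheres contribute $O(\varepsilon^{d-k+2})$.

Substitute $y=\varepsilon Y$ and $z=\varepsilon^2\{Z-\|Y\|^2e/(2r)\}$. After division by $2\varepsilon^2$, the inequalities defining the balls converge, smoothly on compact sets, to

$$\nu_j\cdot Z\le0,\qquad\xi_i\cdot Z\le t_i+s_i\|Y\|^2.$$

In the region considered, each intersection of $k$ spheres is a graph over $y$ with slope $O(\varepsilon)$. Also $t+\|Y\|^2s$ is regular for almost every $Y$. Bounded convergence now gives

$$\varphi(K')-\varphi(K_\tau)=\varepsilon^{d-k}\{I(t)+o(1)\},\qquad I(t)=\int_{\mathbb R^{d-k}}F(t+\|Y\|^2s)\,dY,$$

where $I(t)=F(t)$ if $k=d$.

*Many chips.* Isometries fixing $\tau$ pointwise act transitively on the $(d-k)$-sphere $S_\tau$. We can therefore cut $N$ disjoint copies of the chip $K_\tau\setminus K'$ from $K_\tau$, with $N\varepsilon^{d-k}$ bounded away from zero. By additivity, this changes $\varphi$ by $N\varepsilon^{d-k}\{I(t)+o(1)\}$. The remaining body tends to $K_\tau$ in the Hausdorff metric, so $I(t)=0$ for every regular $t$.

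Along the line through a regular point in direction $s$, the function $F$ has finitely many steps and is eventually zero. If it had a non-zero step, then $I$ would be non-zero in the last such step. Hence $F(t)=0$ for all regular $t$.

*The relation.* Choose $Z_0$ with $\nu_j\cdot Z_0<0$ for all $j$, and put $t_i^0=\xi_i\cdot Z_0$. For almost every such $Z_0$, the only $k+1$ concurrent hyperplanes at $t^0$ are those with normals $\xi_0,\dots,\xi_k$. For regular $t$ near $t^0$, the intersection of all but the $i$th of these is a vertex of $\Pi(t)$ exactly when $\alpha_i^{-1}\sum_l\alpha_lt_l>0$. The other vertices persist with unchanged normals. Comparing $F$ on the two sides of $\sum_l\alpha_lt_l=0$ gives (6.2). □

The second lemma is a variant of the spherical Hadwiger theorem of Knoerr (2026b) and Wang and Wu (2026); see also Lotz (2026). Our function is given only on non-degenerate simplices and is not known to be bounded, so we include a proof.

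**Lemma 7.** *Let $k\ge2$, and let $\eta$ be a continuous, symmetric, $O(k)$-invariant function of $k$ independent unit vectors in $\mathbb R^k$. If (6.2) holds for all tuples in general position in an open hemisphere, then $\eta$ is proportional to the solid angle spanned by the vectors.*

*Proof.* Let $H=\eta\cdot\operatorname{sgn}\det$, and let $\Theta$ be the signed solid angle. Consider $(k+1)$-tuples $\xi$ in general position. If $\xi$ lies in an open hemisphere, then $\Theta(\partial\xi)=0$, and (6.2) says that $H(\partial\xi)=0$. Otherwise $\xi$ surrounds the origin, and $\Theta(\partial\xi)$ is plus or minus the area of the sphere.

Take a surrounding tuple and adjoin a vector $\xi_0'$ close to $\xi_0$, in general position. Every $(k+1)$-subset containing both $\xi_0$ and $\xi_0'$ lies in an open hemisphere. Since $\partial\partial=0$, replacing $\xi_0$ by $\xi_0'$ does not change $H(\partial\xi)$. The same holds for the other vectors, so by continuity $H(\partial\xi)$ is locally constant on surrounding tuples.

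These tuples form two connected components, which a reflection exchanges while changing the signs of $H$ and $\Theta$. So there is a constant $\kappa$ such that $\Psi=H-\kappa\Theta$ satisfies $\Psi(\partial\xi)=0$ for all $\xi$ in general position.

Coning from a generic vector shows that $\Psi$ vanishes on every $(k-1)$-cycle of independent tuples. It also fills every cycle of lower degree by independent tuples. The partition of unity construction in Lemma 5 therefore gives a tame $Q$ with $\partial Q\tau=\tau-Q\partial\tau$ for tuples of at most $k-1$ vectors. Here linear independence takes the place of smallness, and $Q[\emptyset]$ is a fixed vertex.

For an independent $k$-tuple $\sigma$, the chain $\sigma-Q\partial\sigma$ is a cycle. Hence $\Psi(\sigma)=\psi(\partial\sigma)$, where $\psi=\Psi\circ Q$ is continuous. This remains true when $\psi(\tau)$ is replaced by its average $\int_{O(k)}\det(g)\,\psi(g\tau)\,dg$. The average is zero, because a reflection fixes the $k-1$ vectors of $\tau$. Thus $\Psi=0$. □

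*Proof of Theorem 3.* The intrinsic volumes are additive, isometry invariant and continuous, which gives one implication.

For the other, let $\mathcal W$ be the vector space of functionals (3.1) arising from isometry-invariant overlap models with $\varphi$ continuous. Let $\mathcal W_k$ be the subspace on which $\eta(\tau)=0$ for $n(\tau)>k$, so that $\mathcal W_d=\mathcal W$. The space $\mathcal W_0$ is spanned by the volume. All one-point sets are congruent, so $\mathcal W_1/\mathcal W_0$ has dimension at most 1. By Lemmas 6 and 7, the same is true of $\mathcal W_k/\mathcal W_{k-1}$ for $2\le k\le d$. Hence $\dim\mathcal W\le d+1$.

The functionals $V_0,\dots,V_d$ belong to $\mathcal W$. They are linearly independent, because the sets $K_{\mathbf x}$ approximate balls of every radius less than 1. They therefore span $\mathcal W$. □
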